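# Sparse Interactions of Growing Order: Sharp Measurement Bounds for Multilinear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many random binary experiments are needed to identify every $S$-sparse multilinear system of order $D$ in $M$ inputs. With $N=\binom MD$, we show that $CS(\log(eN/S)+D\min\{D,\log S\})$ measurements give the restricted isometry property, and hence recovery by linear programming. The constant $C$ is absolute. The second term can be deleted when $S\ge D^{5D}$, and it is necessary when $S\le 2^{0.9D}$. As a consequence, multilinear measurements attain the rate of linear compressed sensing at all sparsity levels if and only if $D=O(\log M)$.**

## I. Introduction

The effect of one gene often depends on the state of several others. Screening all pairs of genes already takes millions of experiments [2], and exhaustive screens of larger groups are out of reach. Nazer and Nowak [1] modeled this situation by a multilinear function of $M$ inputs, in which at most $S$ of the $N=\binom MD$ interactions of order $D$ are present. They showed that random binary inputs identify the function once the number of measurements is of order

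$$\min\left\{S\log^3 S\,\log N,\ \ S^2\log(N/S),\ \ S^\alpha\log^\alpha(N/S)\right\}.\tag{1}$$

Here $\alpha\in[1,D]$ is the combinatorial dimension of the sparsity pattern. The rate $S\log(N/S)$ of linear compressed sensing appears in (1) only for the most favorable patterns.

This paper gives a bound that holds for all patterns at once, with constants that do not depend on $D$. It equals the linear rate plus an additive term of at most $SD^2$. We also prove a lower bound, which matches over a wide range of parameters and shows at which order the linear rate is lost.

The difficulty is that the output of a multilinear system has heavy tails. However, the output is subgaussian relative to a random scale, its martingale square function. If the inputs are revealed in a suitable order, this scale has a short description. The heavy tails then cost no more than that description.

### A. Related Work

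The monomials form a bounded orthonormal system, so general results on the restricted isometry property (RIP) apply to them [3], [4]. Haviv and Regev [5] reduced the number of rows for such matrices to order $S\log^2S\log N$; see also [6]. Recently, Burstein, Iosevich, and Krause [7] obtained $S\log(2S)\log(2en/S)$ for flat orthogonal $n\times n$ matrices. Even with $N$ in place of $n=2^M$, this exceeds the linear rate by a factor $\log S$. For the full Walsh system that factor is necessary, by Błasiok *et al.* [8].

Theorem A of Lecué and Mendelson [9], combined with hypercontractivity, gives $\ell_1$ recovery from $C^DS\log(eN/S)$ measurements. This settles the recovery rate for fixed $D$, but it is exponential in $D$ and does not give the RIP. With specially designed inputs, a single fixed function can be learned from $O(SD\log M)$ queries [10]. We keep the i.i.d. inputs of [1] and require one set of measurements to work for every function.

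Our proof borrows several ideas. From [7] we take the use of one convex potential to pay for corrections across all amplitude levels, together with a comparison of two independent samples. This is a form of sample compression [11], and our potential is the $p$-norm potential of online learning [12]. The ordering of the inputs is the smallest-last ordering of Matula and Beck [13]. Lemma 3 is in the spirit of the Chang–Wilson–Wolff inequality [14]. Appendix B uses the exponential scaling trick from streaming algorithms [15]. The lower bound adapts the subspace second-moment argument of [8]. The new steps are the description of the square function in Section VI and its use as a convex constraint in Section VII.

## II. Problem Statement

An *interaction* is a set $I\subset\{1,\dots,M\}$ of size $D$. For inputs $a\in\{-1,1\}^M$ and coefficients $\mathbf x\in\mathbb R^N$, the output of the system is

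$$f_{\mathbf x}(a)=\sum_{|I|=D}x_I\,\chi_I(a),\qquad \chi_I(a)=\prod_{i\in I}a_i .$$

The system is $S$-sparse if at most $S$ coefficients are non-zero. We observe $f_{\mathbf x}$ at $K$ independent uniform points of $\{-1,1\}^M$ and wish to recover $\mathbf x$. We assume that $1\le D\le M/2$ and $2\le S\le N$.

*Remark 1:* Multiplying each output by $a_1\cdots a_M$ exchanges the orders $D$ and $M-D$. The assumption $D\le M/2$ therefore loses nothing.

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

## III. Summary of Main Results

Define

$$\Lambda=\log\frac{eN}{S},\qquad \Delta=\begin{cases}D\min\{D,\log S\},&S<D^{5D},\\ 0,&S\ge D^{5D},\end{cases}\qquad B=S(\Lambda+\Delta).$$

*Theorem 1:* Let $0<\delta<1$. If

$$K\ge C\delta^{-5}\,S\left(\log\frac{eN}{S}+\Delta\right),$$

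then the measurement matrix satisfies the RIP of order $S$ with constant $\delta$, with probability at least $1-N^{-1}\exp(-c\delta^2K/S)$. Moreover, if $K\ge CB$, then with probability at least $1-N^{-1}\exp(-cK/S)$, $\ell_1$ minimization recovers every $S$-sparse system.

Thus $CS(\log(eN/S)+D^2)$ measurements always suffice. Let $K^*$ be the least $K$ for which, with probability at least $9/10$, $\ell_1$ minimization recovers every $S$-sparse system.

*Theorem 2:*

1. If $S\le2^{0.9D}$, then $K^*\asymp SD\log(MS/D)$.
2. If $S\ge D^{5D}$, or if $M\ge 2^D$, then $K^*\asymp S\log(eN/S)$.
3. Along a family of pairs $(M,D)$, the ratio $K^*/(S\log(eN/S))$ is bounded uniformly in $S$ if and only if $D=O(\log M)$.

*Example 1:* Take $D=\lfloor\log_2M\rfloor$ and $S=M$. The first term of (1) is of order $S\log^5M$, and a bound of the form in [7] is of order at least $S\log^3M$. The small-ball bound loses a power of $M$. The true order is $S\log^2M$.

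Theorem 1 is proved in Sections IV–VII, and Theorem 2 in Section VIII.

## IV. Compressed Sensing Formulation

Let $\mathbf A$ be the $K\times N$ matrix with one row $(\chi_I(a))_I$ for each measurement. Its rows are independent and isotropic, since the $\chi_I$ are orthonormal.

*Definition 1:* $\mathbf A$ satisfies the RIP of order $S$ with constant $\delta$ if $\big|\|\mathbf{Ax}\|_2^2-K\big|\le\delta K$ for every $S$-sparse unit vector $\mathbf x$.

We use two standard facts. First, the RIP of order $2S$ with constant below $\sqrt2-1$ implies that every $S$-sparse $\mathbf x$ is the unique minimizer of $\|\hat{\mathbf x}\|_1$ subject to $\mathbf A\hat{\mathbf x}=\mathbf{Ax}$ [16]. Second, any matrix with this recovery property has at least $cS\Lambda$ rows [17].

Replacing $S$ by $\min\{2S,N\}$ multiplies $B$ by at most $4$. It therefore suffices to prove the RIP statement in Theorem 1. Very large $K$ is covered by the following estimate.

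*Lemma 1:* With $n$ rows, the RIP of order $S$ with constant $\gamma\in(0,1)$ fails with probability at most $\exp(2S\Lambda-\gamma^2n/(3S))$.

*Proof:* On a fixed set of $S$ columns, each row is isotropic and has squared norm $S$. The matrix Chernoff inequality [18] bounds the failure probability on that set by $2S\exp(-\gamma^2n/(3S))$. There are at most $e^{S\Lambda}$ such sets. ■

If $K>S^3\Lambda$, multiplying this inequality by the hypothesis of Theorem 1 gives $K\ge\sqrt C\delta^{-2}S^2\Lambda$. Since $S\Lambda\ge\log N$, Lemma 1 then proves the theorem. So we put $\epsilon=c\delta$, with $c$ small, and assume through Section VII and in the Appendix that

$$\epsilon^{-5}B\le K\le S^3\Lambda.\tag{2}$$

In particular $S\ge\epsilon^{-5/2}$, so $S$ exceeds any absolute constant that we need. Set

$$L=\log(eS),\qquad k_*=\min\{S,eS^{1-1/D}\},\qquad \bar S=\begin{cases}S,&S<D^{5D},\\ S/L,&S\ge D^{5D},\end{cases}$$

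and $J=\lceil\log_4\bar S\rceil$. If $S<D^{5D}$, then $\log S\le5\Delta$. If $S\ge D^{5D}$, write $\beta=(\log S)/D$. Then $D\le e^{\beta/5}$, so $L^4\le D^4(1+\beta)^4\le Ce^\beta$. Hence

$$k_*\le CS/L^4\quad\text{and}\quad D\le CL\qquad\text{if }S\ge D^{5D}.\tag{3}$$

In both cases,

$$k_*+S/L\le C\bar S,\qquad \bar S\log N\le CB.\tag{4}$$

## V. Initial Observations

We first order the inputs so that no input completes too many interactions.

*Lemma 2:* Let $\mathcal T$ be a set of $S$ interactions, and let $V_k$ be the set of inputs that lie in at least $k$ of them. Then

$$|V_k|\le DS/k,\qquad\sum_{k=1,2,4,\dots}k|V_k|\le2DS.$$

Moreover, the inputs can be ordered so that the blocks $\mathcal T_i=\{I\in\mathcal T: i\text{ is the last input of }I\}$ have two properties: $|\mathcal T_i|\le k_*$, and if $|\mathcal T_i|\ge k$, then every member of $\mathcal T_i$ is contained in $V_k$.

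*Proof:* The degree of an input is the number of interactions containing it. The degrees sum to at most $DS$, which gives the two displayed bounds.

Repeatedly delete an input of minimum current degree, along with the remaining interactions that contain it. Order the inputs in reverse order of deletion. Then $\mathcal T_i$ is the set deleted with $i$. If $|\mathcal T_i|\ge k$, every input present at that moment has degree at least $k$ and so lies in $V_k$.

Suppose that $n$ inputs and $S'\ge1$ interactions are present at that moment, and let $n'=\max\{n,D\}$. Then $|\mathcal T_i|\le DS'/n'$ and $S'\le(en'/D)^D$. Hence $|\mathcal T_i|\le e(S')^{1-1/D}$. ■

Fix one such ordering for each $\mathcal T$. To each $S$-sparse unit vector $\mathbf x$, attach a set $\mathcal T$ of size $S$ containing its support. Let $\mathbf x^{(i)}$ be the restriction of $\mathbf x$ to $\mathcal T_i$. We write $f=f_{\mathbf x}$ and define the *square function*

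$$s=\Big(\sum_i f_{\mathbf x^{(i)}}^2\Big)^{1/2}.$$

Orthonormality and the Cauchy–Schwarz inequality give $\mathbb Es^2=1$, $s^2\le k_*$, and $f^2\le S$.

*Lemma 3:* $\displaystyle\ \mathbb E\Big[(1+s^2)\exp\Big(\frac{f^2}{4(1+s^2)}\Big)\Big]\le6.$

*Proof:* We claim that for $v>0$, real $u,g$, and $w=v+g^2$,

$$\frac w2\sum_\pm e^{(u\pm g)^2/(4w)}\le ve^{u^2/(4v)}+5g^2.\tag{5}$$

Put $r=g^2/w$, $Y=u^2/(4v)$, and $\theta=(1-r)(1+r/2)$. Since $\cosh z\le e^{z^2/2}$, the left side is at most $w\exp(\theta Y+r/4)$.

Let $b=\log(1+r/2)\le r/2$. Because $r/2\le1-\theta\le r$, we have $\theta Y+r/4\le\theta(Y-b)+\frac32(1-\theta)$. By convexity,

$$e^{\theta Y+r/4}\le\theta e^{Y-b}+(1-\theta)e^{3/2}\le(1-r)e^Y+5r.$$

Multiplying by $w$ proves (5).

Now $f_{\mathbf x^{(i)}}=a_ig_i$, where $g_i$ depends only on earlier inputs. Reveal the inputs in order and apply (5) at each step, starting from $u=0$ and $v=1$. The resulting bound is $1+5\,\mathbb Es^2=6$. ■

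We will draw the measurements from a larger *pool* $P$, an indexed list of $S^4K$ independent uniform points. By (2), $|P|\le S^7\Lambda$. Put

$$v=1+s^2+f^2/L.$$

The last term makes $v\exp(f^2/(4v))$ polynomially bounded in $S$, so Lemma 3 transfers to the pool by a net argument. The details are in Appendix A.

*Lemma 4:* With probability at least $1-2e^{-\epsilon^2K}$, every $S$-sparse unit vector satisfies

$$\Big|\frac1{|P|}\sum_{P}f^2-1\Big|\le\epsilon,\qquad\frac1{|P|}\sum_{P}v\exp\Big(\frac{f^2}{48v}\Big)\le51.\tag{6}$$

Until the last step of Section VII, we fix a pool that satisfies (6).

## VI. Short Descriptions of the Square Function

### A. Approximation from Few Constraints

Consider vectors $\mathbf y=(\mathbf y^{(1)},\dots,\mathbf y^{(q)})\in(\mathbb R^{N'})^q$ with the norm $\|\mathbf y\|=(\sum_i\|\mathbf y^{(i)}\|_1^2)^{1/2}$. Given $k\ge1$, let $p'=1+\log(e+N'/k)$ and $p=p'/(p'-1)$, and set

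$$\Psi(\mathbf y)=\frac{p'-1}2(N')^{2/p'}\sum_i\|\mathbf y^{(i)}\|_p^2 .$$

For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [19]. With Hölder's inequality, this gives

$$d(\mathbf y,\mathbf y'):=\Psi(\mathbf y)-\Psi(\mathbf y')-\langle\nabla\Psi(\mathbf y'),\mathbf y-\mathbf y'\rangle\ge\tfrac12\|\mathbf y-\mathbf y'\|^2 .$$

If every $\mathbf y^{(i)}$ is $k$-sparse, Hölder's inequality also gives

$$d(\mathbf y,0)=\Psi(\mathbf y)\le4k\log(e+N'/k)\,\|\mathbf y\|_2^2.\tag{7}$$

Fix $\gamma>0$. For each level $j=j_0,\dots,0$, let $\mathcal C_j$ be a closed convex set, and let $Z_j$ be a finite indexed family of linear functionals of norm at most one. A *record* at level $j$ is a subset $R_j\subset Z_j$ with an integer label $n_z$ for each $z\in R_j$. Starting from $\mathbf y_{j_0+1}=0$, the records and the sets $\mathcal C_j$ determine

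$$\mathbf y_j=\arg\min\big\{d(\mathbf u,\mathbf y_{j+1}):\ \mathbf u\in\mathcal C_j,\ \ |z(\mathbf u)-n_z\gamma2^j|\le\gamma2^{j-1}\text{ for }z\in R_j\big\},\tag{8}$$

provided that the constraints are feasible.

*Lemma 5:* Let $\mathbf y\in\bigcap_j\mathcal C_j$, and let tolerances $\tau_{j,z}\ge2^j$ be given for $z\in Z_j$. There are records, with each $n_z$ a nearest integer to $z(\mathbf y)/(\gamma2^j)$, such that

$$|z(\mathbf y_j-\mathbf y)|\le2\gamma\tau_{j,z}\quad\text{for all }j\text{ and }z\in Z_j,\qquad\sum_j\sum_{z\in R_j}\tau_{j,z}^2\le\frac{2\Psi(\mathbf y)}{\gamma^2}.$$

*Proof:* Suppose that $\mathbf u$ minimizes $d(\cdot,\mathbf u_0)$ over a convex set containing $\mathbf u'$. First-order optimality gives

$$d(\mathbf u',\mathbf u_0)\ge d(\mathbf u',\mathbf u)+d(\mathbf u,\mathbf u_0).\tag{9}$$

At level $j$, begin with $R_j$ empty. While the current minimizer $\mathbf u$ has $|z(\mathbf u-\mathbf y)|>2\gamma\tau_{j,z}$ for some $z\in Z_j$, add that $z$ to $R_j$. The vector $\mathbf y$ always remains feasible.

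The new minimizer $\mathbf u'$, and every later one at this level, satisfies $|z(\mathbf u'-\mathbf y)|\le\gamma2^j$. So no $z$ is added twice, and $\|\mathbf u'-\mathbf u\|\ge\gamma\tau_{j,z}$. By (9), the minimum increases by at least $\gamma^2\tau_{j,z}^2/2$. When the procedure stops, a second use of (9) yields

$$\frac{\gamma^2}2\sum_{z\in R_j}\tau_{j,z}^2\le d(\mathbf y_j,\mathbf y_{j+1})\le d(\mathbf y,\mathbf y_{j+1})-d(\mathbf y,\mathbf y_j).$$

Summing over $j$ completes the proof. ■

### B. Describing a Group of Blocks

A *code* is a prefix-free set of binary words, each of which decodes to a function on $P$. We use one code for each level $j\ge0$. The codes may depend on the pool, but not on the function being described. The *cost* of a description by words of lengths $\lambda_j$ is $\sum_j4^j\lambda_j$. All approximations in this section are uniform on $P$.

Fix $q$, $k$, and a set $\Gamma$ of $N'$ interactions. For $\mathbf y\in(\mathbb R^\Gamma)^q$ with $k$-sparse components, put

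$$G_{\mathbf y}=\Big(\sum_{i=1}^qf_{\mathbf y^{(i)}}^2\Big)^{1/2},\qquad h=k\|\mathbf y\|_2^2.$$

Call level $j$ *active* if $4^j<h$. Since $G_{\mathbf y}\le\sqrt h$, the zero function is within $2^j$ of $G_{\mathbf y}$ at every inactive level.

*Lemma 6:* There are codes, depending only on $P,q,k,\Gamma$, with the following property. Every such $\mathbf y$ with $h\le S^3$ has, at each active level $j$, a word that decodes to a function within $2^j$ of $G_{\mathbf y}$. The total cost of these words is at most

$$Ch\big[(q+L)\log(e+N'/k)+\Lambda\big].$$

*Proof:* Take a $1/2$-net of the unit sphere in $\mathbb R^q$ with at most $5^q$ points. Let each $Z_j$ consist of the functionals $\mathbf u\mapsto\sum_iw_if_{\mathbf u^{(i)}}(\omega)$, with $w$ in the net and $\omega\in P$. They have norm at most one.

Apply Lemma 5 on the active levels, with $\gamma=1/4$, $\tau_{j,z}=2^j$, and $\mathcal C_j$ the whole space. The net property gives $|G_{\mathbf y_j}-G_{\mathbf y}|\le G_{\mathbf y_j-\mathbf y}\le2^j$. By (7),

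$$\sum_j4^j|R_j|\le Ch\log(e+N'/k).$$

The labels are at most $4\sqrt h+1$ in absolute value. Hence the labeled functionals lie in a fixed set of size $U\le5^qS^C\Lambda$. We have $\binom Ur\le U^r/r!\le(U/\Lambda)^re^\Lambda$. A record of size $r$ can therefore be written with $C(r(q+L)+\Lambda)$ bits, including $r$ in unary.

The word at level $j$ lists the records at all active levels $i\ge j$, with continuation bits. It determines $\mathbf y_j$ through (8). The cost bound follows from $\sum_{j\le i}4^j\le\frac43 4^i$. ■

The gain in Lemma 6 is that $q$ and $L$ are added rather than multiplied. One recorded point corrects all $q$ blocks at once.

### C. Describing the Scale of the Output

*Lemma 7:* There are an absolute constant $c_1\in(0,1]$ and functions $\ell_0,\dots,\ell_J$ from subsets of $P$ to $[0,\infty]$, with $\sum_\Omega e^{-\ell_j(\Omega)}\le1$, such that the following holds. Every $S$-sparse unit vector has a partition $\Omega_0,\dots,\Omega_J$ of $P$ with

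$$\sum_j4^j\ell_j(\Omega_j)\le CB,\qquad\sum_j4^j\sum_{\omega\in\Omega_j}e^{c_1f(\omega)^2/4^j}\le C|P|.\tag{10}$$

*Proof:* We first describe a function $\tilde s$ with $s\le\tilde s\le4s$, to accuracy $2\cdot2^j$ at each level $j\le J$, at cost $CB$. The case where $S\ge D^{5D}$ and $N<S^2$ is treated in Appendix B. In all other cases $S\log N\le CB$, and we take $\tilde s=s$.

For each dyadic $k\le k_*$, group together the $q_k$ blocks with $k\le|\mathcal T_i|<2k$. Empty groups are ignored. Note that $\sum_kkq_k\le S$. By Lemma 2, the blocks of group $k$ lie in the set $\Gamma_k$ of all interactions contained in $V_k$, and

$$|\Gamma_k|\le\min\{N,(eS/k)^D\}.$$

Round the $\ell_2$ norm of $\mathbf x$ on group $k$ up to a positive multiple $w_k$ of $1/S$. Let $\mathbf b_k$ be the list of vectors $\mathbf x^{(i)}/w_k$ in that group. Then

$$s^2=\sum_kw_k^2G_{\mathbf b_k}^2,\qquad\|\mathbf b_k\|_2\le1,\qquad\sum_kw_k^2\le4.$$

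Apply Lemma 6 to $\mathbf b_k$ with sparsity $2k$, so that $h\le2k$. The word at level $j$ lists, for each group active at that level, a header $(k,q_k,w_k,V_k)$ followed by the word from Lemma 6. By the Euclidean triangle inequality, it determines $s$ to within $2\cdot2^j$. End-of-list markers cost $CS$ in total.

A header takes at most $CL+C(|V_k|+D)\log(eM/D)$ bits, and it is sent only when $4^j<2k$. By Lemma 2, all headers together cost at most $CSL+CSD\log(eM/D)\le CS\log N$. The remaining cost is at most

$$\begin{aligned}C\sum_kk\big[(q_k+L)\log(e+|\Gamma_k|)+\Lambda\big]&\le CS\log N+CLD\sum_{k}k\log(eS/k)\\&\le CS\log N+Ck_*L(D+\log S).\end{aligned}$$

Here we summed over dyadic $k\le k_*$ and used $k_*\ge S^{1-1/D}$. If $S\ge D^{5D}$, the last term is at most $CS$ by (3). Otherwise, with $\beta=(\log S)/D$, it is at most

$$CSD^2e^{-\beta}\beta(1+\beta)\le CSD^2\min\{\beta,1\}=CS\Delta.$$

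This gives the required description of $\tilde s$.

Next, apply Lemma 6 to $\mathbf x/\sqrt L$ with $q=1$, $k=S$, and all $N$ interactions. This describes $|f|/\sqrt L$ at cost $CS\Lambda$. Concatenating the two descriptions gives, at cost $CB$, functions $F_j$ within $3\cdot2^j$ of

$$F=1+\tilde s+|f|/\sqrt L .$$

Put $\omega$ in $\Omega_j$ if $j\le J$ is the largest level with $F_j(\omega)\ge4\cdot2^j$. If there is no such level, put $\omega$ in $\Omega_0$. By (4), $1\le F\le C2^J$. It follows that $2^j\le F\le C2^j$ on $\Omega_j$. Since $F^2\asymp v$, the second bound in (10) follows from (6).

Finally, $\Omega_j$ is determined by the concatenated words of levels $j,\dots,J$. Let $\ell_j(\Omega)$ be the length of the shortest such concatenation that produces $\Omega$, or $\infty$ if there is none. Kraft's inequality gives $\sum_\Omega e^{-\ell_j(\Omega)}\le1$, and geometric summation gives the first bound in (10). ■

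## VII. RIP from the Square Function

We now prove Theorem 1. On $\Omega_j$, the output is subgaussian at scale $2^j$ in the sense of (10). This is a convex condition on the coefficients, so we can impose it on the approximations in Lemma 5.

Let $\rho=S^{-4}=K/|P|$. For $\omega\in P$, let $\xi_\omega,\xi'_\omega$ be independent Bernoulli variables of mean $\rho$, and put $\zeta_\omega=\xi_\omega-\xi'_\omega$. The $\zeta_\omega$ are independent and symmetric, and $\mathbb P(\zeta_\omega\ne0)\le2\rho$. Set $t=\epsilon^2K/S+\log N$.

*Lemma 8:* There is an absolute constant $C_2$ such that, with probability at least $1-2e^{-t}$, every $S$-sparse unit vector satisfies $\big|\sum_\omega\zeta_\omega f(\omega)^2\big|\le C_2\epsilon K$.

*Proof:* We use (8) with $q=1$, $N'=N$, $k=S$, $\gamma=\epsilon$, and $j_0=J$. A point $\omega\in P$ is identified with the functional $\mathbf u\mapsto f_{\mathbf u}(\omega)$.

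*Step 1: Histories.* A *$j$-history* specifies, for each $i=j,\dots,J$, a set $\Omega_i\subset P$, an integer $m_i\ge1$, and a labeled record $R_i\subset\Omega_i$. We require the $\Omega_i$ to be disjoint, and we require (8) to be feasible with

$$\mathcal C_i=\Big\{\mathbf u:\ \rho\sum_{\omega\in\Omega_i}e^{c_1f_{\mathbf u}(\omega)^2/4^i}\le m_i\Big\}.$$

Feasibility implies $\rho|\Omega_i|\le m_i$. A history determines $\mathbf y_j$ without reference to $\zeta$. Assign to level $i$ the penalty

$$b_i=\ell_i(\Omega_i)+7\epsilon^2m_i+2(1+|R_i|)\log(1/\epsilon)+\sum_{\omega\in R_i}|n_\omega|.$$

Since $\sum_{n\in\mathbb Z}e^{-|n|}<3$, the sum of $(2\rho)^{|R_i|}e^{-b_i}$ over all choices at level $i$ is at most

$$\sum_\Omega e^{-\ell_i(\Omega)}\sum_{m\ge\max\{1,\rho|\Omega|\}}\epsilon^2e^{-7\epsilon^2m}(1+6\rho\epsilon^2)^{|\Omega|}\le\sum_{m\ge1}\epsilon^2e^{-\epsilon^2m}\le1.\tag{11}$$

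*Step 2: A bound for all histories.* For a fixed $j$-history and $\omega\in\Omega_j$, put

$$u_\omega=f_{\mathbf y_j}(\omega)^2/4^j,\qquad X_\omega=\zeta_\omega u_\omega+24\epsilon|\zeta_\omega|(1+u_\omega).$$

We may assume $\epsilon\le c_1/14$. Given $\zeta_\omega\ne0$, the variable $\epsilon X_\omega$ has mean $24\epsilon^2(1+u_\omega)$ and absolute value at most $7\epsilon(1+u_\omega)$. The inequality $e^z\le1+z+z^2e^{|z|}$ then gives

$$\mathbb Ee^{\epsilon X_\omega}\le1+C_1\rho\epsilon^2e^{c_1u_\omega}$$

for an absolute constant $C_1$. Because $\mathbf y_j\in\mathcal C_j$,

$$\mathbb E\exp\Big(\epsilon\sum_{\omega\in\Omega_j\setminus R_j}X_\omega\Big)\le e^{C_1\epsilon^2m_j}.\tag{12}$$

Call a history *present* if $\zeta_\omega\ne0$ for every $\omega\in\bigcup_{i\ge j}R_i$. This event has probability at most $\prod_i(2\rho)^{|R_i|}$. It is independent of the sum in (12), since the two involve disjoint sets of points. By (11) and (12),

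$$W_j=\sum_{\text{present }j\text{-histories}}\exp\Big(\epsilon\sum_{\omega\in\Omega_j\setminus R_j}X_\omega-C_1\epsilon^2m_j-\sum_{i\ge j}b_i\Big)$$

has expectation at most one. Apply Markov's inequality and a union bound over $j$. With probability at least $1-e^{-t}$, every present history at every level satisfies

$$\sum_{\omega\in\Omega_j\setminus R_j}X_\omega\le C_1\epsilon m_j+\frac1\epsilon\Big(t+J-j+1+\sum_{i\ge j}b_i\Big).\tag{13}$$

*Step 3: The history of a sparse vector.* Assume (13), and let $\mathbf x$ be any $S$-sparse unit vector. Take its partition from Lemma 7, and let $m_j$ be the least positive integer for which $\mathbf x\in\mathcal C_j$. By (10), $\sum_j4^jm_j\le CK$.

Apply Lemma 5 to $\mathbf x$, with $Z_j=\{\omega\in\Omega_j:\zeta_\omega\ne0\}$ and tolerances $\tau_\omega=2^j+|f(\omega)|$. The resulting histories are present, and (7) gives

$$\sum_j\sum_{\omega\in R_j}\tau_\omega^2\le C\epsilon^{-2}B.\tag{14}$$

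For $\omega\in R_j$ we have $4^j(2\log(1/\epsilon)+|n_\omega|)\le C\tau_\omega^2/\epsilon$. Together with (10) and (14), this yields

$$\sum_j4^jb_j\le C(\epsilon^2K+\epsilon^{-3}B).\tag{15}$$

Write $g=f_{\mathbf y_j}$. On $Z_j$ we have $|g-f|\le2\epsilon(2^j+|f|)$. This implies $2^j+|f|\le2(2^j+|g|)$, and hence $|f^2-g^2|\le24\epsilon(4^j+g^2)$. Therefore $\zeta_\omega f(\omega)^2\le4^jX_\omega$ on all of $\Omega_j$.

Use (14) on the recorded points and (13) on the others. By (15), (4), and (2),

$$\begin{aligned}\sum_\omega\zeta_\omega f(\omega)^2&\le C\epsilon^{-2}B+C\epsilon K+\frac C\epsilon\Big(\bar S(t+1)+\sum_j4^jb_j\Big)\\&\le C(\epsilon K+\epsilon^{-4}B)\le C_2\epsilon K.\end{aligned}$$

The same bound applies to $-\zeta$, which has the same distribution. ■

*Proof of Theorem 1:* Choose $\epsilon=c\delta$ so that $(C_2+2)\epsilon\le\delta$. Call $\xi$ *bad* if some $S$-sparse unit vector has $|\sum_\omega\xi_\omega f(\omega)^2-K|>\delta K$.

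For a bad $\xi$, fix such a vector. By (6), the sum $\sum_\omega\xi'_\omega f(\omega)^2$ has mean within $\epsilon K$ of $K$ and variance at most $2SK$. By Chebyshev's inequality and (2), it is within $2\epsilon K$ of $K$ with probability at least $1/2$. In that case the conclusion of Lemma 8 fails. So $\xi$ is bad with probability at most $4e^{-t}$.

Now let the pool be random. Since $\epsilon^2K\ge t$, Lemma 4 shows that $\xi$ is bad with probability at most $6e^{-t}$. Given $\xi$, the selected points are i.i.d. and uniform. Their number $\nu$ is binomial with integer mean $K$, so $K$ is a median of $\nu$ [20].

For $n$ i.i.d. points, let $p_+(n)$ be the probability that $\sum f^2>(1+\delta)K$ for some $S$-sparse unit vector. Define $p_-(n)$ in the same way for $\sum f^2<(1-\delta)K$. Then $p_+$ is non-decreasing and $p_-$ is non-increasing, so

$$p_\pm(K)\le2\,\mathbb Ep_\pm(\nu)\le12e^{-t}.$$

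The RIP therefore fails with probability at most $24e^{-t}\le N^{-1}\exp(-\epsilon^2K/(2S))$. ■

## VIII. Lower Bounds from Subspaces

The next lemma shows that the term $SD\log S$ is needed by any decoder that identifies all sparse systems from these measurements.

*Lemma 9:* Let $1\le r\le0.9D$ be an integer, and let $K\le2^rr(D-r)/100$. With probability at least $1/5$, some non-zero $2^r$-sparse system vanishes at all $K$ measurement points.

*Proof:* For $U\subset\{1,\dots,D\}$, let $I_U=\{2i:i\in U\}\cup\{2i-1:i\notin U\}$. Define $b\in\mathbb F_2^D$ by $(-1)^{b_i}=a_{2i-1}a_{2i}$. Then $b$ is uniform, and

$$\chi_{I_U}(a)=\chi_{I_\emptyset}(a)(-1)^{\sum_{i\in U}b_i}.$$

The indicator of an affine subspace of codimension $r$ in $\mathbb F_2^D$ is a combination of $2^r$ characters. It thus suffices to find such a subspace that contains none of the $K$ sampled values of $b$. Let $X$ be the number of these subspaces, and let $\mu=2^{-r}$.

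Choose two affine subspaces of codimension $r$ independently and uniformly, and let $\pi$ be the density of their intersection. Then

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\,Q,\qquad Q=\Big(1+\frac{\pi-\mu^2}{(1-\mu)^2}\Big)^K.$$

Suppose that the annihilators of their direction spaces meet in dimension $r-n$. Here $0\le n\le n_0=\min\{r,D-r\}$. Then $\pi\le2^{-r-n}$, so

$$Q\le\exp\big(0.04\,r(D-r)2^{-n}\big).$$

An $r$-dimensional space over $\mathbb F_2$ has at most $4\cdot2^{n(r-n)}$ subspaces of dimension $r-n$. Each lies in the other annihilator with probability at most $2^{-(r-n)(D-r)}$. The value $n$ therefore has probability at most $4\cdot2^{-m}$, where $m=(r-n)(D-r-n)$.

For $n<n_0$, we have $r(D-r)\le(n+1)^2m$ and $(n+1)^22^{-n}\le9/4$. Hence $Q\le e^{0.09m}$. Since $m\ge(n_0-n)^2$, these values contribute at most $4\sum_{l\ge1}0.55^{\,l^2}<3$ to $\mathbb EQ$.

If $n=n_0=r$, then $\pi=\mu^2$ and $Q=1$. If $n=n_0=D-r$, then $r\le9n$ and $Q\le\exp(0.36\,n^22^{-n})<2$. Thus $\mathbb EQ<5$, and $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2>1/5$. ■

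*Proof of Theorem 2:* Theorem 1 and the lower bound quoted in Section IV give $cS\Lambda\le K^*\le CS(\Lambda+\Delta)$.

If $S\le2^{0.9D}$, apply Lemma 9 with $r=\lfloor\log_2S\rfloor$. The system it produces cannot be distinguished from zero, so $K^*\ge cSD\log S$. Part 1 follows because $\Lambda+D\log S\asymp D\log(MS/D)$.

If $S\ge D^{5D}$, then $\Delta=0$. Suppose instead that $S<D^{5D}$ and $D\le\kappa\log M$. Then

$$\Lambda\ge D\log(M/D)-5D\log D\ge D^2/\kappa-6D\log D.$$

This is at least $D^2/(2\kappa)$ once $D$ exceeds a constant depending on $\kappa$. Since $\Delta\le D^2$ and $\Lambda\ge1$, the ratio $\Delta/\Lambda$ is bounded in terms of $\kappa$ alone. This proves Part 2 and one direction of Part 3.

For the other direction, take $D\ge2$ and $S=\lfloor2^{0.9D}\rfloor$. Part 1 gives $K^*/(S\Lambda)\ge cD/\log M$. ■

## IX. Extensions

Theorem 1 holds unchanged for systems containing interactions of all orders $1,\dots,D$, with $N=\sum_{d=1}^D\binom Md$. Its proof uses only that the interactions are non-empty sets of size at most $D$, and that $N\ge\binom MD$. Since Theorem 1 gives the RIP, the guarantees of [16] for noisy measurements and approximately sparse coefficients also apply.

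Two questions remain open. We have not determined the order of $K^*$ when $D$ is much larger than $\log M$ and $2^{0.9D}<S<D^{5D}$. Theorem 1 applies in that range, but we have no matching lower bound. We have also made no attempt to optimize the factor $\delta^{-5}$.

## Appendix

### A. Proof of Lemma 4

By Lemma 1 and (2), the first bound in (6) fails with probability at most $e^{-\epsilon^2K}$.

For the second bound, fix $\mathcal T$ and a unit vector supported on it. For $z\ge0$, the derivative of $v\mapsto ve^{z/v}$ is at most one. Lemma 3 therefore gives $\mathbb E\,ve^{f^2/(4v)}\le7$. Since $v\le3S$ and $f^2/v\le L$, this variable is at most $4S^{5/4}$. By Hoeffding's inequality, its average over $P$ exceeds $8$ with probability at most $\exp(-S^{3/2}K/8)$.

For each $\mathcal T$, take an $S^{-1/2}$-net of the unit sphere of $\mathbb R^{\mathcal T}$. There are at most $e^{S\Lambda}(3\sqrt S)^S$ net points in all. With probability at least $1-e^{-K/16}\ge1-e^{-\epsilon^2K}$, each of them has average at most $8$.

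Given $\mathbf x$, let $f',s',v'$ correspond to the nearest net point for the same $\mathcal T$. The two vectors are at $\ell_1$ distance at most one. So $|f-f'|\le1$, $|s-s'|\le1$, and $|\sqrt v-\sqrt{v'}|\le\sqrt2$. It follows that $1/6\le v/v'\le6$ and $f^2/v\le12(f')^2/v'+2$. Hence

$$ve^{f^2/(48v)}\le6e^{1/24}\,v'e^{(f')^2/(4v')},$$

and averaging over $P$ proves (6). ■

### B. The Dense Case of Lemma 7

Assume that $S\ge D^{5D}$ and $N<S^2$. Then $\log N\le2L$ and $|P|\le S^8$. Let $n$ be the least odd integer with $n\ge8\log(4|P|)$, so that $n\le CL$.

Fix $\mathbf x$. Let $\eta_{ri}$, for $r\le n$ and $i\le M$, be independent standard exponential variables. Define

$$Y_r=\max_i\frac{|f_{\mathbf x^{(i)}}|}{\sqrt{\eta_{ri}}},\qquad\tilde s=2\operatorname{median}(Y_1,\dots,Y_n),\qquad t_{ri}=\frac{\|\mathbf x^{(i)}\|_2^2}{\eta_{ri}}.$$

Each of the following three statements fails with probability at most $1/4$.

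1. *We have $s\le\tilde s\le4s$ on $P$.* A minimum of independent exponential variables is exponential. Hence $Y_r(\omega)$ has the law of $s(\omega)/\sqrt\eta$, with $\eta$ standard exponential. It lies in $[s(\omega)/2,2s(\omega)]$ with probability at least $e^{-1/4}-e^{-4}>3/4$. By Hoeffding's inequality, the median leaves this interval with probability at most $e^{-n/8}\le1/(4|P|)$.

2. *Every $t_{ri}$ is at most $4n$.* This follows from $\mathbb P(t_{ri}>4n)\le\|\mathbf x^{(i)}\|_2^2/(4n)$ and a union bound.

3. *We have $\sum_{r,i}t_{ri}\mathbf 1\{1/k_*<t_{ri}\le4n\}\le4n\log(4nk_*)$.* The exponential density is at most one, so each summand has mean at most $\|\mathbf x^{(i)}\|_2^2\log(4nk_*)$. Markov's inequality gives the claim.

Fix values of the $\eta_{ri}$ for which all three statements hold. Apply Lemma 6 to each vector $\mathbf x^{(i)}/\sqrt{\eta_{ri}}$, with $q=1$, $k=k_*$, and all $N$ interactions. Here $h=k_*t_{ri}\le4nS\le S^3$. A vector with $t_{ri}\le1/k_*$ has no active levels.

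The word at level $j$ lists, for each vector active at that level, the index $r$ and the word from Lemma 6. The decoder takes the maximum of the decoded functions for each $r$, using zero if none is listed. It then takes twice the median. It does not need the $\eta_{ri}$. Maxima and medians are $1$-Lipschitz in the uniform norm, so the result is within $2\cdot2^j$ of $\tilde s$.

By (3), the cost is at most

$$CS+Ck_*L^2\sum_{r,i}t_{ri}\mathbf 1\{t_{ri}>1/k_*\}\le CS+Ck_*L^4\le CS\le CB.\qquad■$$
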